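\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\W{\mathcal{W}}
\def\D{\mathcal{D}}
\def\Hn{\mathcal{H}^{n}}
\def\one{\mathbf{1}}
\def\ext{\mathrm{ext}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Total Gradient Variation and the Converse of the Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functions on $\R^d$, $2\le d\le 7$, can be recovered exactly from $m$ suitably chosen linear measurements by minimizing the total gradient variation. They are the piecewise constant functions with at most $m$ bounded pieces whose level sets satisfy $\iint |\nu(x)-\nu(y)|^{d+1}|x-y|^{2-2d}<\infty$, where $\nu$ is the unit normal and both integrals run over the boundary. The same condition singles out the \textit{atoms} which really occur in the representer theorem. It also characterizes the shapes which satisfy the source condition, that is, the sets with variational mean curvature in $L^d$. We obtain the corresponding characterization in $L^p$ for every finite $p>d$, and we show that it fails in dimension $8$.
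\end{abstract}

\section{Introduction}

Let $d\ge2$, let $E=L^{d/(d-1)}(\R^d)$, and let $J(u)=|Du|(\R^d)$ denote the total gradient variation, which is the gauge of $C=\{u\in E,\ J(u)\le 1\}$. A bounded sensing operator $\Phi:E\to\R^m$ has the form $\Phi u=(\int\varphi_iu)_{1\le i\le m}$ with $\varphi_i\in L^d(\R^d)$. Given any data fitting term $f$, we consider the problem
\begin{equation}\label{eq:main}
 \inf_{u\in E} f(\Phi u)+J(u).
\end{equation}
A function $u$ with $J(u)<\infty$ is called \emph{identifiable} from $\Phi$ if it is the only minimizer of $J$ on $\{v\in E,\ \Phi v=\Phi u\}$.

The representer theorem of Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss \cite{note,long}, also obtained by Bredies and Carioni \cite{BC}, provides solutions of \eqref{eq:main} which combine at most $m$ indicator functions of simple sets. It is presented in \cite{note} as a step towards knowing which functions this regularizer can recover exactly. That question is described as mostly open in \cite{DDP}, where it is also observed that the exposed points of $C$ have much more structure than its extreme points. Exact recovery is known in particular settings: for data given by a differential operator \cite{BV}, and for the anisotropic total variation with horizontal and vertical edges \cite{HW}.

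The main difficulty is to decide which sets $F$ satisfy the \emph{source condition} $\partial J(\one_F)\ne\emptyset$, on which the stability results of \cite{BO,CDPP,DDP} also rest. Smooth sets satisfy it and a square does not \cite{Meyer,CDPP}, and convex sets can be treated through explicit solutions \cite{ACC,CDPP}. Necessary conditions come from the regularity theory of sets with variational mean curvature in $L^p$. For $p>d$ their reduced boundary is $C^{1,\alpha}$ \cite{Massari}, and Schmidt and Sch\"utt \cite{SS} showed that the supremum of the admissible exponents is $(p-d)/(p+1)$. The case relevant here is the critical one, $p=d$. The boundary may then spiral \cite{GMT}, but for $d\le7$ it has bi-H\"older parametrizations, which can be taken bi-Lipschitz in the plane \cite{AP}. None of these regularity properties is sufficient for the source condition.

The present paper gives a condition which is both necessary and sufficient, with no a priori regularity assumption. For a planar set of finite area and finite perimeter, it reads
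\begin{equation}\label{eq:plane}
 \int_{\partial^*F}\int_{\partial^*F}\frac{|\nu(x)-\nu(y)|^3}{|x-y|^2}\,d\mathcal H^1(x)\,d\mathcal H^1(y)<\infty .
\end{equation}
From it we deduce the complete list of identifiable functions, the least number of measurements that each of them requires, and the exposed points of $C$. We then apply the criterion to H\"older edges, corners, denoising and prescribed mean curvature. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Definitions and preliminaries}

We set $n=d-1$. Standard facts on sets of finite perimeter can be found in \cite{AFP,Maggi}.

\paragraph{Shapes and level sets.}
A \emph{shape} is a set $F\subset\R^d$ with $0<|F|<\infty$ and $P(F)=J(\one_F)<\infty$. We write $\partial^*F$ for its reduced boundary, $\nu_F$ for its outer unit normal, $\mu_F$ for the restriction of $\Hn$ to $\partial^*F$, and $\Gamma_F=\supp\mu_F$. The index $F$ is dropped when there is no ambiguity. The \emph{level sets} of $u\in E$ are the non-negligible sets among $\{u>t\}$, $t>0$, and $\{u<t\}$, $t<0$. If $g$ is Lipschitz and nondecreasing, the coarea formula gives
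\begin{equation}\label{eq:coarea}
 J(g\circ u)=\int_\R g'(t)\,P(\{u>t\})\,dt .
\end{equation}

\paragraph{Extreme points and exposed points.}
A point of $C$ is \emph{exposed} if it is the only maximizer on $C$ of some continuous linear form on $E$. Exposed points are extreme. By \cite{Fleming,ACMM}, the set $\ext(C)$ of extreme points consists of the functions $\pm\one_F/P(F)$, where $F$ is a \emph{simple} shape, that is, a shape which is connected and has no hole in the measure-theoretic sense.

\paragraph{Certificates.}
A \emph{certificate} for $u\in E$ is an element of $\partial J(u)$. Equivalently, it is a function $\eta\in L^d(\R^d)$ such that $\int\eta v\le J(v)$ for all $v\in E$, with equality for $v=u$.

\paragraph{Variational mean curvature and deficit.}
A function $H\in L^p(\R^d)$ is a \emph{variational mean curvature} of a shape $F$ if $F$ minimizes $G\mapsto P(G)-\int_GH$ among the sets of finite measure. The \emph{deficit} of $F$ is the nonincreasing function
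\begin{equation}\label{eq:deficit}
 \delta_F(\lambda)=\sup_{|G|<\infty}\big(P(F)-P(G)-\lambda|F\triangle G|\big)\in[0,P(F)],\qquad\lambda>0 .
\end{equation}
Penalized problems of this kind were used in \cite{BGT,Barozzi} to construct variational mean curvatures of least norm.

\paragraph{Almost minimal sets.}
A shape $G$ is a \emph{$\lambda$-minimizer} if $P(G)\le P(G')+\lambda|G\triangle G'|$ for all $G'$. We need the classical regularity theory in the following form.

\begin{theorem}[see \cite{Maggi,GT}]\label{thm:classical}
Let $2\le d\le7$. There is $\kappa=\kappa(d)>0$ with the following property. Let $G$ be a $\lambda$-minimizer, $a\in\Gamma_G$ and $R=\kappa/\lambda$. In suitable orthonormal coordinates $(y',y_d)$ centered at $a$, the set $G$ coincides in the cylinder $\{|y'|<R,\ |y_d|<R\}$ with the subgraph of a $C^1$ function $g$ such that $g(0)=0$ and $|\nabla g|\le1/4$. The field
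\[
 N(y)=N(y')=\frac{(-\nabla g(y'),1)}{\sqrt{1+|\nabla g(y')|^2}}
\]
satisfies $|\Div N|\le\lambda$ in the cylinder. Moreover, for every $\alpha\in(0,1)$, every ball $B'(x',r)\subset B'(0,R)$ of $\R^n$ and every $\xi\in\R^d$,
\begin{equation}\label{eq:schauder}
 r^\alpha[N]_{C^{0,\alpha}(B'(x',r/2))}\le K(d,\alpha)\Big(\Big(r^{-n}\int_{B'(x',r)}|N-\xi|^2\Big)^{1/2}+\lambda r\Big).
\end{equation}
\end{theorem}

Let us indicate how this form follows from the references. The set $(G-a)/R$ is a $\kappa$-minimizer. As $\kappa\to0$, such sets subconverge to entire perimeter minimizers, which are half-spaces since $d\le7$. The small excess regularity theorem then provides the graph, with a uniform $C^{1,1/4}$ bound at scale $R$ \cite[Chapters 21, 22, 26, 28]{Maggi}. Comparison with nearby graphs gives $|\Div N|\le\lambda$. Thus $g\in W^{2,2}_{\rm loc}$ solves a uniformly elliptic equation $\sum a_{ij}\partial_{ij}g=h$ with $|h|\le\lambda$ and uniformly continuous coefficients. The interior $W^{2,s}$ estimates \cite[Chapter 9]{GT}, applied for large $s$ to $g$ minus an affine function, yield \eqref{eq:schauder} through the inequalities of Morrey and Poincar\'e.

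\section{A converse representer theorem}

We define the \emph{energy} of a shape $F$ by
\begin{equation}\label{eq:energy}
 \W_p(F)=\iint\frac{|\nu(x)-\nu(y)|^{p+1}}{|x-y|^{d+p-2}}\,d\mu(x)\,d\mu(y)\in[0,+\infty].
\end{equation}
It is invariant under dilations when $p=d$, and it is the integral in \eqref{eq:plane} when $p=d=2$.

\begin{assumption}\label{ass}
The dimension satisfies $2\le d\le7$, and the exponent satisfies $d\le p<\infty$.
\end{assumption}

The choice $p=d$ covers all bounded sensing operators, and larger values of $p$ describe less singular ones. We begin with a single shape.

\begin{theorem}\label{thm:shape}
Under Assumption \ref{ass}, the following properties of a shape $F$ are equivalent:
\begin{itemize}
 \item[(i)] $\one_F$ has a certificate which belongs to $L^p(\R^d)$,
 \item[(ii)] $F$ has a variational mean curvature in $L^p(\R^d)$,
 \item[(iii)] $\W_p(F)<\infty$.
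\end{itemize}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) hold in every dimension $d\ge2$.
\end{theorem}

The cube in \eqref{eq:plane} has a simple informal explanation. A bump of width $r$ and small slope $\beta$ adds a length $\beta^2r$ to a curve and encloses an area $\beta r^2$. To pay for that length, a certificate must be of size $\beta/r$ on that area, which contributes $\beta^3$ to its squared $L^2$ norm. The theorem says that these contributions add up over all positions and scales, and that there is no other obstruction.

We can now describe all the functions which can be recovered exactly.

\begin{theorem}\label{thm:ident}
Let Assumption \ref{ass} hold, let $m\ge1$, and let $u\in E$ with $J(u)<\infty$. There exist $\varphi_1,\dots,\varphi_m\in L^d\cap L^p$ from which $u$ is identifiable if and only if the following three conditions hold:
\begin{itemize}
 \item[(a)] $u$ takes finitely many values,
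 \item[(b)] $\W_p(F)<\infty$ for every level set $F$ of $u$,
 \item[(c)] $\R^d\setminus\supp(Du)$ has at most $m$ bounded connected components.
\end{itemize}
\end{theorem}

The conditions are necessary for every sensing operator. In the other direction the operator is built from $u$, so that the theorem describes the union, over all $\Phi$, of the functions identifiable from $\Phi$.

Finally, we identify the atoms which the representer theorem actually uses.

\begin{corollary}\label{cor:atoms}
Let $2\le d\le7$.
\begin{itemize}
 \item The exposed points of $C$ are the functions $\pm\one_F/P(F)$, where $F$ is simple and $\W_d(F)<\infty$.
 \item Let $u^\star$ solve \eqref{eq:main} with a finite value, for any $\Phi$ and $f$. Then $\W_d(F)<\infty$ for every level set $F$ of $u^\star$. If $u^\star=\sum_{k=1}^r\alpha_k\psi_k$ with $\psi_k\in\ext(C)$, $\alpha_k>0$ and $\sum_k\alpha_k=J(u^\star)$, as in \cite{long,BC}, then every $\psi_k$ is exposed.
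\end{itemize}
\end{corollary}

This family of atoms cannot be reduced further, because each exposed point is identifiable from one measurement.

\section{Examples of applications}

\subsection{H\"older edges}

A bounded open set of class $C^{1,\alpha}$ with $\alpha>(d-1)/(d+1)$ has finite energy $\W_d$. In particular, every planar Jordan domain of class $C^{1,\alpha}$ with $\alpha>1/3$ is identifiable from a single measurement.

The exponent $1/3$ is sharp. The contribution to $\W_2$ of the graph of a Lipschitz function $g$ is comparable to $\iint|g'(s)-g'(t)|^3|s-t|^{-2}\,ds\,dt$. Take $g'(t)=\sum_{k\ge0}2^{-k/3}\cos(2^kt)$, so that $g\in C^{1,1/3}$. For $0<h<1$, the Fourier coefficient of index $2^k\in[1/h,2/h)$ shows that $\|g'(\cdot+h)-g'\|^3_{L^3(0,2\pi)}\ge ch$. The energy is therefore infinite. A shape whose boundary contains two periods of this graph is never a level set of a solution of \eqref{eq:main}.

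\subsection{Corners}

Consider a Jordan domain which is smooth except at one point, near which its boundary is the graph of $g(t)=|t|\,\ell(t)^{-b}$, with $\ell(t)=\log(1/|t|)$ and $b\ge0$. For $|s|\le|t|$ small, $|g'(s)-g'(t)|$ is at most a constant times $\ell(t)^{-b}|s-t|/|t|$, and the two quantities are comparable when $st<0$. Hence the energy is finite if and only if $\ell(t)^{-3b}/t$ is integrable at $0^+$. The domain is thus identifiable from some operator exactly when $b>1/3$. The case $b=0$ is the known obstruction at a corner. For $0<b\le1/3$ the obstruction persists although the boundary is $C^1$.

\subsection{Denoising}

Let $d=2$ and let $u_\lambda$ minimize $\frac12\|u-\one_F\|_2^2+\lambda J(u)$. By a general property of resolvents \cite[Chapter II]{Brezis}, $\|u_\lambda-\one_F\|_2=O(\lambda)$ as $\lambda\to0$ if and only if $\partial J(\one_F)\neq\emptyset$. The shapes whose denoising bias is linear in $\lambda$ are therefore those which satisfy \eqref{eq:plane}.

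\subsection{Prescribed mean curvature}

Theorem \ref{thm:shape} says that an $L^p$ variational mean curvature corresponds exactly to a normal in the fractional Sobolev space $W^{\frac{p-1}{p+1},\,p+1}$ of the boundary. As a consequence, the threshold exponent of \cite{SS} is attained.

\begin{corollary}\label{cor:massari}
Let $2\le d\le7$ and $d<p<\infty$. If a shape $F$ has a variational mean curvature in $L^p(\R^d)$, then $\Gamma_F$ is a hypersurface of class $C^{1,\frac{p-d}{p+1}}$.
\end{corollary}

\subsection{Dimension eight}

The bound on $d$ cannot be dropped. On $\R^4\times\R^4$ let $h(x,y)=|x|^4-|y|^4$. Let $F$ be a bounded open set, smooth away from the origin, which coincides in $B(0,1)$ with the Simons cone $\{h<0\}$. All small dyadic annuli give the same positive contribution to $\W_8(F)$, so $\W_8(F)=\infty$.

On the other hand, the field $\zeta=\nabla h/|\nabla h|$ satisfies $h\Div\zeta\ge0$ \cite{DP}. Let $\chi$ be a smooth cutoff supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Let $z_0$ be a smooth compactly supported field with $|z_0|\le1$, equal to $\nu$ on $\Gamma\setminus B(0,1/2)$. The field $z=\chi\zeta+(1-\chi)z_0$ is smooth away from $0$, it satisfies $|z|\le1$, and $\Div z-\chi\Div\zeta$ is bounded by some constant $\Lambda$. For every shape $G$,
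\[
 P(F)-P(G)\le\int_{F\setminus G}\Div z-\int_{G\setminus F}\Div z\le\Lambda|F\triangle G| .
\]
So $\delta_F(\Lambda)=0$, and $\one_F$ has a certificate by Proposition \ref{prop:certificate} below.

\section{Proofs}\label{sec:proofs}

The link between energy and certificates is the condition
\begin{equation}\label{eq:I}
 I_p(F):=\int_0^\infty\lambda^{p-2}\,\delta_F(\lambda)\,d\lambda<\infty .
\end{equation}
We compare $\delta_F(\lambda)$ with the error made when $\nu$ is approximated in $L^2(\mu)$ by fields which vary at scale $1/\lambda$. The stopping radii used for this purpose come from real interpolation between $L^2$ and Lipschitz functions, and Lemma \ref{lem:decay} is a variant of De Giorgi's excess decay. Lemmas \ref{lem:cover}--\ref{lem:density} and \ref{lem:dual} are standard, and their short proofs are included for completeness.

Throughout, $2\le d\le p<\infty$, and we set
\[
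 q=p+1,\qquad\theta=\frac{p-1}{p+1},\qquad\D=\{2^j,\ j\in\Z\}.
\]
The constants implied by $\lesssim$ and $\simeq$ may depend on $d$, $p$ and $F$, but not on points, radii, $\lambda$ or $\tau$. The bound $d\le7$ enters only through Section \ref{sec:necessity}.

\subsection{Regular shapes}

We call a shape \emph{regular} if $\mu(B(x,r))\simeq r^n$ for all $x\in\Gamma$ and all $r$ below some $r_0>0$. Since $\mu$ is finite, $\Gamma$ is then compact, $F$ is essentially bounded, and $\mu(B(x,r))\simeq\min(r,1)^n$ for all $x\in\Gamma$ and $r>0$. Moreover $\Hn(\Gamma\setminus\partial^*F)=0$, by \cite[Theorem 2.56]{AFP}.

For a regular shape and $x\in\Gamma$, let $\nu_{x,r}$ be the $\mu$-average of $\nu$ on $B(x,r)$, and define the \emph{excess}
\[
 e(x,r)=\Big(\frac1{\mu(B(x,r))}\int_{B(x,r)}|\nu-\nu_{x,r}|^2\,d\mu\Big)^{1/2}\le1 .
\]
As $\mu$ is doubling on $\Gamma$,
\begin{equation}\label{eq:doubling}
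 e(y,r/2)+|\nu_{y,r/2}-\nu_{x,r}|\lesssim e(x,r)\qquad\text{for }x,y\in\Gamma,\ |x-y|\le r/2 .
\end{equation}
We also set
\[
 \Sigma_p(F)=\sum_{r\in\D}r^{1-p}\int e(x,r)^q\,d\mu(x).
\]
The radii above any fixed threshold give a finite contribution to this sum.

\begin{lemma}\label{lem:cover}
Let $\Gamma$ be compact and let $s:\Gamma\to\D\cup\{0\}$ be bounded. There are disjoint balls $B(x_i,s_i)$, with $x_i\in\Gamma$ and $s_i=s(x_i)>0$, such that every $x$ with $s(x)>0$ lies in a ball $B(x_i,2s_i)$ with $s_i\ge s(x)$.
\end{lemma}

\begin{proof}
Go through the radii in decreasing order. At each step, add a maximal family of balls $B(x,s(x))$ of the current radius which keeps the collection disjoint. Every ball $B(x,s(x))$ then meets a selected ball which is at least as large.
\end{proof}

\begin{lemma}\label{lem:besov}
For a regular shape, $\W_p(F)<\infty$ if and only if $\Sigma_p(F)<\infty$.
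\end{lemma}

\begin{proof}
For $r\le1$, Jensen's inequality gives $e(x,r)^q\lesssim r^{-n}\int_{B(x,r)}|\nu(y)-\nu(x)|^q\,d\mu(y)$. The sum of $r^{1-p-n}$ over dyadic $r>|x-y|$ is $\lesssim|x-y|^{2-d-p}$. Hence $\W_p<\infty$ implies $\Sigma_p<\infty$.

Conversely, let $\bar e(x,r)=\sum_{k\ge0}e(x,2^{-k}r)$. If $x,y$ are Lebesgue points of $\nu$ with $r/4<|x-y|\le r/2$, telescoping \eqref{eq:doubling} gives
\begin{equation}\label{eq:telescope}
 |\nu(x)-\nu(y)|\lesssim\bar e(x,r)+\bar e(y,r).
\end{equation}
Thus $\W_p\lesssim\sum_{r\in\D}r^{1-p}\int\bar e(x,r)^q\,d\mu$. By Minkowski's inequality, this is at most $(\sum_k2^{-k\theta})^q\,\Sigma_p$.
\end{proof}

\begin{lemma}\label{lem:halfspace}
Let $B$ be a ball, $v$ a unit vector and $s\ge1$. Let $F_k$ be shapes such that $\int_B|\nu_{F_k}-v|^s\,d\mu_{F_k}\to0$. Then, along a subsequence and for some $t\in\R$, the sets $F_k$ converge in $L^1(B)$ to $\{y\cdot v<t\}$, and $\mu_{F_k}$ converges weakly-$*$ in $B$ to the restriction of $\Hn$ to $\{y\cdot v=t\}$.
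\end{lemma}

\begin{proof}
Every unit vector $\nu$ satisfies $1\le2\nu\cdot v+3|\nu-v|^s$. For $0\le\phi\in C^1_c(B)$, the integrals $\int\phi\,\nu_{F_k}\cdot v\,d\mu_{F_k}=\int_{F_k}\partial_v\phi$ are bounded. So the measures $\mu_{F_k}$ are locally bounded in $B$. Along a subsequence, $F_k\to F_\infty$ in $L^1(B)$ and $\mu_{F_k}$ converges to some $\mu_\infty\ge0$. H\"older's inequality gives $D\one_{F_\infty}=-v\mu_\infty$ in $B$. Hence $\one_{F_\infty}$ is a nonincreasing function of $y\cdot v$ in $B$, and $\mu_\infty=|D\one_{F_\infty}|$.
\end{proof}

\begin{lemma}\label{lem:density}
If $F$ has a variational mean curvature $H\in L^p$, then $I_p(F)<\infty$ and $F$ is regular. Moreover there is $r_0\in(0,1]$ such that
\begin{equation}\label{eq:volume}
 |B(x,r)\cap F|\gtrsim r^d\quad\text{and}\quad|B(x,r)\setminus F|\gtrsim r^d\qquad\text{for }x\in\Gamma,\ r\le r_0 .
\end{equation}
\end{lemma}

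\begin{proof}
We have $P(F)-P(G)\le\int_{F\triangle G}|H|$. Therefore $\delta_F(\lambda)\le\int(|H|-\lambda)_+$ and $I_p(F)\le\|H\|_p^p/(p(p-1))$.

Since $p\ge d$, the H\"older and isoperimetric inequalities give $r_0$ such that $\int_G|H|\le P(G)/2$ whenever $G$ lies in a ball of radius $r_0$. Let $x\in\Gamma$, $B=B(x,r)$ and $V(r)=|F\cap B|>0$. For almost every $r\le r_0$ we have $P(F\cap B)=\mu(B)+V'(r)$, and comparison with $F\setminus B$ gives $\mu(B)\le V'(r)+P(F\cap B)/2$. Thus $\mu(B)\le3V'(r)\lesssim r^n$ and $V^{n/d}\lesssim V'$, which implies $V(r)\gtrsim r^d$. Comparison with $F\cup B$ gives the other half of \eqref{eq:volume}. The relative isoperimetric inequality then yields $\mu(B)\gtrsim r^n$.
\end{proof}

\subsection{From the energy to the deficit}

\begin{lemma}\label{lem:regular}
A shape with $\W_p(F)<\infty$ is regular.
\end{lemma}

\begin{proof}
Let $\omega$ be the volume of the unit ball of $\R^n$, and fix $L>1$ with $(L^2-1)^{n/2}>L^n/2$. Write $B_r=B(0,r)$. We claim that there is $\varepsilon>0$ such that every shape $G$ with
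\begin{equation}\label{eq:small}
 \mu_G(B_1)\ge\frac\omega2\qquad\text{and}\qquad\iint_{B_{2L}\times B_{2L}}|\nu_G(y)-\nu_G(\tilde y)|^q\,d\mu_G\,d\mu_G\le\varepsilon
\end{equation}
satisfies $\omega L^n/2\le\mu_G(B_L)\le2\omega L^n$.

Otherwise there are counterexamples $G_k$ with $\varepsilon_k\to0$. By averaging over $B_1$, some value $v_k$ of the normal satisfies $\int_{B_{2L}}|\nu_{G_k}-v_k|^q\,d\mu_{G_k}\le2\varepsilon_k/\omega$. After a rotation $v_k$ does not depend on $k$, and Lemma \ref{lem:halfspace} applies in $B_{2L}$. The limit hyperplane meets $\overline{B_1}$ because $\mu_{G_k}(B_1)\ge\omega/2$. So $\mu_{G_k}(B_L)$ tends to a number in $[\omega(L^2-1)^{n/2},\omega L^n]$, a contradiction.

For $G=(F-x)/r$, the double integral in \eqref{eq:small} is at most
\[
 (4L)^{d+p-2}\,r^{p-d}\iint_{|y-\tilde y|<4Lr}\frac{|\nu(y)-\nu(\tilde y)|^q}{|y-\tilde y|^{d+p-2}}\,d\mu\,d\mu .
\]
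By dominated convergence, this is at most $\varepsilon$ for all $r$ below some $r_0$ which does not depend on $x$. Now let $x\in\partial^*F$ and $r\le r_0$. Since $\mu(B(x,s))/(\omega s^n)\to1$ as $s\to0$, the first condition in \eqref{eq:small} holds at the scale $L^{-j}r$ for large $j$. Applying the claim $j$ times, from small to large scales, we get $\omega r^n/2\le\mu(B(x,r))\le2\omega r^n$. The lemma follows because $\partial^*F$ is dense in $\Gamma$.
\end{proof}

\begin{prop}\label{prop:sufficient}
If $\W_p(F)<\infty$, then $I_p(F)<\infty$.
\end{prop}

\begin{proof}
By Lemmas \ref{lem:regular} and \ref{lem:besov}, $F$ is regular and $\Sigma_p(F)<\infty$. Fix $\lambda>0$.

\emph{Step 1: a Lipschitz approximation of the normal.}
Let $s(x)$ be the largest $r\in\D$ such that $e(x,r)>\lambda r$, with $s(x)=0$ if there is none. Then $s<1/\lambda$. Let $B(x_i,s_i)$ be the balls of Lemma \ref{lem:cover}, and let $A$ be the set of Lebesgue points of $\nu$ in $\Gamma\setminus\bigcup_iB(x_i,2s_i)$. Note that $s=0$ on $A$. Define $w=\nu$ on $A$ and $w(x_i)=\nu_{x_i,2s_i}$.

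For $a\in A\cup\{x_i\}_i$ and dyadic $r\ge2s(a)$, we have $e(a,r)\le\lambda r$, and telescoping \eqref{eq:doubling} gives $|w(a)-\nu_{a,r}|\lesssim\lambda r$. Two distinct points $a,b$ of $A\cup\{x_i\}_i$ satisfy $|a-b|\ge\max(s(a),s(b))$. With $r\in\D$ such that $2|a-b|\le r<4|a-b|$, we obtain
\[
 |w(a)-w(b)|\le|w(a)-\nu_{a,2r}|+|\nu_{a,2r}-\nu_{b,r}|+|\nu_{b,r}-w(b)|\lesssim\lambda|a-b| .
\]
We extend $w$ to $\R^d$ with Lipschitz constant $\lesssim\lambda$.

On $B(x_i,2s_i)$ we have $|w-\nu_{x_i,2s_i}|\lesssim\lambda s_i$, and $e(x_i,2s_i)\le2\lambda s_i$. On the other hand, \eqref{eq:doubling} gives $e(x,2s_i)\gtrsim e(x_i,s_i)>\lambda s_i$ for $x\in\Gamma\cap B(x_i,s_i)$, and these sets are disjoint. Hence, for a constant $c>0$,
\begin{equation}\label{eq:lipapprox}
 \int|\nu-w|^2\,d\mu\lesssim\lambda^2\sum_is_i^{n+2}\lesssim\lambda^2\sum_{r\in\D}r^2\,\mu\big(\{e(\cdot,r)\ge c\lambda r\}\big).
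\end{equation}

\emph{Step 2: calibration.}
Let $z=w/\max(|w|,1/2)$. This field is Lipschitz, with $|z|\le1$ and $|\Div z|\le K\lambda$ for a constant $K$. If $|w|\ge1/2$, then $1-z\cdot\nu=|z-\nu|^2/2\le2|w-\nu|^2$. If $|w|<1/2$, then $1-z\cdot\nu\le2\le8|w-\nu|^2$. For every $G$ of finite measure and perimeter, the Gauss--Green formula gives
\[
 P(F)-P(G)\le\int(1-z\cdot\nu)\,d\mu+\int_F\Div z-\int_G\Div z\le8\int|\nu-w|^2\,d\mu+K\lambda|F\triangle G| .
\]
So $\delta_F(K\lambda)$ is bounded by a constant times the right-hand side of \eqref{eq:lipapprox}. Integrating against $\lambda^{p-2}\,d\lambda$, we find
\[
 I_p(F)\lesssim\sum_{r\in\D}r^2\int\Big(\frac{e(x,r)}r\Big)^{p+1}d\mu(x)=\Sigma_p(F).\qedhere
\]
\end{proof}

\subsection{From the deficit to a certificate}

\begin{prop}\label{prop:certificate}
Let $u\in E\setminus\{0\}$ have compact support and finitely many values, with $J(u)<\infty$. Assume that $I_p(F)<\infty$ for every level set $F$ of $u$. Then $u$ has a compactly supported certificate $\eta\in L^p$ such that every $v\in E$ with $\int\eta v=J(v)$ satisfies $\supp(Dv)\subset\supp(Du)$.
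\end{prop}

\begin{proof}
Let $p'=p/(p-1)$.

\emph{Step 1: one level set.}
Let $F$ be a level set of $u$, let $v\in L^{p'}$ take its values in $[0,1]$, and assume that $\varepsilon=\|v-\one_F\|_{p'}>0$. Put $\lambda(t)=(\min(t,1-t)/\varepsilon)^{1/(p-1)}$. By the coarea formula and \eqref{eq:deficit},
\[
 P(F)-J(v)\le\int_0^1\delta_F(\lambda(t))\,dt+\int_0^1\lambda(t)\,|F\triangle\{v>t\}|\,dt .
\]
A change of variables bounds the first integral by $2(p-1)I_p(F)\,\varepsilon$. A point $x\notin F$ lies in $F\triangle\{v>t\}$ when $t<v(x)$, and a point $x\in F$ does so when $t\ge v(x)$. By Fubini's theorem, the second integral is at most $\varepsilon^{-1/(p-1)}\int|v-\one_F|^{p'}=\varepsilon$. Hence
\begin{equation}\label{eq:slope}
 J(v)\ge P(F)-\big(1+2(p-1)I_p(F)\big)\|v-\one_F\|_{p'} .
\end{equation}

\emph{Step 2: all level sets.}
Let $t_0<\dots<t_k$ be the values of $u$, which include $0$. Let $\pi_i$ be the projection of $\R$ onto $[t_{i-1},t_i]$, and $T_i=|\pi_i-\pi_i(0)|/(t_i-t_{i-1})$. The function $T_i$ is monotone and Lipschitz, vanishes at $0$ and has values in $[0,1]$. Moreover $T_i\circ u$ is the indicator function of a level set. By \eqref{eq:coarea}, $J(v)\ge\sum_i(t_i-t_{i-1})J(T_i\circ v)$ for all $v\in L^{p'}$, with equality for $v=u$. Applying \eqref{eq:slope} to each term, we find $K$ such that
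\[
 J(v)\ge J(u)-K\|v-u\|_{p'}\qquad\text{for all }v\in L^{p'} .
\]
The Hahn--Banach theorem provides a continuous affine function between the two sides. By homogeneity of $J$, its slope $\eta_0\in L^p$ satisfies $\int\eta_0u=J(u)$ and $\int\eta_0v\le J(v)$ on $L^{p'}$. In particular, $\nabla v\mapsto\int\eta_0v$ has norm at most $1$ for the $L^1$ norm on gradients of test functions. Therefore $\eta_0=\Div z$ with $\|z\|_\infty\le1$.

\emph{Step 3: localization.}
Let $S=\supp(Du)$, $\rho=(1-\dist(\cdot,S))_+$ and $\eta=\Div(\rho z)=\rho\eta_0+z\cdot\nabla\rho$. This function belongs to $L^p$ and has compact support, so it belongs to $L^d$. Mollifying $v$ and $u$ and integrating by parts, we obtain, for $v\in E$ with $J(v)<\infty$,
\[
 \int\eta v\le\int\rho\,d|Dv|\le J(v),\qquad\Big|\int(\eta_0-\eta)u\Big|\le\int(1-\rho)\,d|Du|=0 .
\]
So $\eta$ is a certificate for $u$. If $\int\eta v=J(v)$, then $|Dv|$ is carried by $\{\rho=1\}=S$.
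\end{proof}

\subsection{From the curvature to the energy}\label{sec:necessity}

In this section $d\le7$ and $F$ has a variational mean curvature in $L^p$, so that Lemma \ref{lem:density} applies. We fix $\alpha=(1+\theta)/2\in(\theta,1)$.

\paragraph{A comparison field.}
Let $\lambda>0$. By local compactness in $BV$ and lower semicontinuity, the supremum in \eqref{eq:deficit} is attained at some set $G$. The inequalities $\delta_F(\lambda)\ge0$ and $\delta_F(\lambda/2)\ge\delta_F(\lambda)+\frac\lambda2|F\triangle G|$ give
\begin{equation}\label{eq:gap}
 \lambda|F\triangle G|\le P(F)-P(G)\le2\,\delta_F(\lambda/2).
\end{equation}
By the triangle inequality, $G$ is a $\lambda$-minimizer, unless it is negligible. In the latter case the family $(a_i)$ below is empty and $z=0$.

Let $R=\kappa/\lambda$, and let $(a_i)_{i\ge1}$ be a maximal $R/8$-separated subset of $\Gamma_G$. It is finite since $P(G)<\infty$. Let $N_i$ be the field given by Theorem \ref{thm:classical} at $a_i$. Take cutoffs $\chi_i\ge0$ supported in $B(a_i,R/4)$ and equal to $1$ on $B(a_i,R/8)$, with $|\nabla\chi_i|\lesssim\lambda$. Set
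\[
 \phi_i=\frac{\chi_i}{\max(1,\sum_j\chi_j)},\qquad\phi_0=1-\sum_{i\ge1}\phi_i,\qquad z=\sum_{i\ge1}\phi_iN_i .
\]
The functions $\phi_i$, $i\ge0$, form a partition of unity with Lipschitz constants $\lesssim\lambda$. At most $M=M(d)$ of them are nonzero at any point. The field $z$ is continuous and compactly supported, $z=\nu_G$ on $\Gamma_G$, and $|\Div z|\lesssim\lambda$. The Gauss--Green formula holds for such a field, by mollification.

With $\nu=\nu_F$ and $\mu=\mu_F$, we define the nonnegative measure
\begin{equation}\label{eq:sigma}
 \sigma_\lambda=(1-z\cdot\nu)\,\mu=\Big(\phi_0+\frac12\sum_{i\ge1}\phi_i|\nu-N_i|^2\Big)\mu .
\end{equation}
Since $\int_G\Div z=P(G)$, inequality \eqref{eq:gap} yields
\begin{equation}\label{eq:mass}
 \sigma_\lambda(\R^d)=P(F)-P(G)+\int_G\Div z-\int_F\Div z\lesssim\delta_F(\lambda/2).
\end{equation}
For $d\ge3$ the field $z$ need not be Lipschitz. The next lemma compensates for this.

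\begin{lemma}\label{lem:decay}
There is a constant $K_0$ and, for every $\tau\in(0,1/8]$, a constant $K_\tau$ such that, for all $x\in\Gamma$, $r\le r_0$ and $\lambda>0$,
\[
 e(x,\tau r)\le K_0\,\tau^\alpha e(x,r)+K_\tau\,b_\lambda(x,r),\qquad\text{where }\ b_\lambda(x,r)=\lambda r+\big(r^{-n}\sigma_\lambda(B(x,r))\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $b=b_\lambda(x,r)$ and $B=B(x,r)$. Since $e\le1$, we may assume that $b\le b_0$, for a small constant $b_0$.

\emph{Step 1: choice of a chart.}
Some index $i\ge0$ satisfies $\phi_i(x)\ge1/M$. As $\lambda r\le b_0$, we have $\phi_i\ge1/(2M)$ on $B$. The case $i=0$ would give $\sigma_\lambda(B)\gtrsim r^n$, which is excluded for small $b_0$. So $i\ge1$ and $B\subset B(a_i,R/4)$. We write $N=N_i$ and use the coordinates of this chart. By \eqref{eq:sigma},
\begin{equation}\label{eq:close}
 \int_B|\nu-N|^2\,d\mu\lesssim b^2r^n .
\end{equation}
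Let $v=N(x)$. Estimate \eqref{eq:schauder} on $B'(0,R)$ shows that $|N-v|\lesssim(\lambda r)^\alpha$ on $B$. Hence $\int_B|\nu-v|^2\,d\mu\lesssim b_0^{2\alpha}r^n$.

\emph{Step 2: the boundary of $F$ projects onto a disk.}
Consider the two caps
\[
 Q^\pm=B(x,3r/4)\cap\{y,\ \pm(y-x)\cdot v>r/8\}.
\]
We claim that, if $b_0$ is small enough, then $|Q^-\setminus F|=|Q^+\cap F|=0$. Indeed, take a sequence of configurations with $b_0\to0$, rescaled and rotated so that $x=0$, $r=1$ and $v$ is fixed. By Lemma \ref{lem:halfspace}, the sets subconverge in $L^1(B)$ to $\{y\cdot v<t\}$. The bounds \eqref{eq:volume} at the origin force $t=0$. If a point $y$ of $\Gamma$ lay in $Q^\pm$, the ball $B(y,1/8)$ would lie in $B$ on one side of the hyperplane, and \eqref{eq:volume} would contradict the convergence. So $\one_F$ is eventually constant on each cap, and the convergence identifies the two constants. This proves the claim.

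Since $|\nabla g|\le1/4$, we have $v_d\ge9/10$ and $|v'|\le1/4$. Therefore, for $y'\in B'(x',r/4)$, the vertical segment from $(y',x_d-r/2)$ to $(y',x_d+r/2)$ lies in $B$, starts in $Q^-$ and ends in $Q^+$. The variation of $\one_F$ is at least $1$ along almost every such segment. By slicing, every Borel function $h\ge0$ on $\R^n$ satisfies
\begin{equation}\label{eq:project}
 \int_{B'(x',r/4)}h(y')\,dy'\le\int_Bh(y')\,d\mu(y).
\end{equation}

\emph{Step 3: decay.}
Recall that $N$ depends only on $y'$. By \eqref{eq:project} and \eqref{eq:close},
\[
 r^{-n}\int_{B'(x',r/4)}|N-\nu_{x,r}|^2\lesssim e(x,r)^2+b^2 .
\]
Estimate \eqref{eq:schauder} on $B'(x',r/4)$ now gives $|N-v|\lesssim\tau^\alpha(e(x,r)+b)$ on $B(x,\tau r)$. Using \eqref{eq:close} once more, we conclude that
\[
 e(x,\tau r)\lesssim\Big((\tau r)^{-n}\int_{B(x,\tau r)}|\nu-v|^2\,d\mu\Big)^{1/2}\lesssim\tau^\alpha\big(e(x,r)+b\big)+\tau^{-n/2}\,b .\qedhere
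\]
\end{proof}

\begin{prop}\label{prop:necessary}
If $d\le7$ and $F$ has a variational mean curvature in $L^p$, then $\Sigma_p(F)$ and $\W_p(F)$ are finite.
\end{prop}

\begin{proof}
We choose $\lambda$ separately at each point and scale, by setting $b(x,r)=\inf_{\lambda\in\D}b_\lambda(x,r)$.

\emph{Step 1: summability of $b$.}
If $b(x,r)>2\lambda r$ with $\lambda\in\D$, then
\begin{equation}\label{eq:heavy}
 \sigma_\lambda(B(x,r))>\lambda^2r^{n+2}.
\end{equation}
Let $s_\lambda(x)$ be the largest $r\in\D$ which satisfies \eqref{eq:heavy}, or $0$ if there is none. This function is bounded because $\sigma_\lambda$ is finite. Lemma \ref{lem:cover}, applied to $s_\lambda$, and \eqref{eq:mass} give
\[
 \int s_\lambda^2\,d\mu\le\sum_is_i^2\,\mu(B(x_i,2s_i))\lesssim\sum_is_i^{n+2}\le\lambda^{-2}\sigma_\lambda(\R^d)\lesssim\lambda^{-2}\,\delta_F(\lambda/2).
\]
Now $b(x,r)^q$ is comparable to the sum of $(\lambda r)^q$ over the $\lambda\in\D$ such that $2\lambda r<b(x,r)$. For $r\in\D$, each such $\lambda$ satisfies $r\le s_\lambda(x)$. Since $1-p+q=2$, we obtain
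\begin{equation}\label{eq:sumb}
 \sum_{r\in\D}r^{1-p}\int b(x,r)^q\,d\mu
 \lesssim\sum_{\lambda\in\D}\lambda^{p+1}\int\sum_{r\in\D,\ r\le s_\lambda(x)}r^2\,d\mu(x)
 \lesssim\sum_{\lambda\in\D}\lambda^{p-1}\delta_F(\lambda/2).
\end{equation}
As $\delta_F$ is nonincreasing, the last sum is $\lesssim I_p(F)$, which is finite by Lemma \ref{lem:density}.

\emph{Step 2: absorption.}
Fix a dyadic $\tau\le1/8$ with $K_0\tau^{\alpha-\theta}\le1/2$. Let $X_r=r^{-\theta}\|e(\cdot,r)\|_{L^q(\mu)}$ and $Y_r=r^{-\theta}\|b(\cdot,r)\|_{L^q(\mu)}$. Lemma \ref{lem:decay} gives
\[
 X_{\tau r}\le\tfrac12X_r+K_\tau\tau^{-\theta}\,Y_r\qquad\text{for }r\le r_0 .
\]
Every $X_r$ is finite. Since $\theta q=p-1$, \eqref{eq:sumb} states that $(Y_r)_{r\in\D}\in\ell^q$. By iteration and Young's convolution inequality, $(X_{\tau^jr})_{j\ge0}\in\ell^q$ for each of the finitely many dyadic $r\in(\tau r_0,r_0]$. Hence $\Sigma_p(F)=\sum_{r\in\D}X_r^q<\infty$, and Lemma \ref{lem:besov} concludes the proof.
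\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
A certificate $\eta$ for $\one_F$ satisfies $P(G)-\int_G\eta\ge0=P(F)-\int_F\eta$, so (i) implies (ii). Proposition \ref{prop:necessary} shows that (ii) implies (iii). If (iii) holds, then $F$ is essentially bounded by Lemma \ref{lem:regular}, and Propositions \ref{prop:sufficient} and \ref{prop:certificate} give (i).
\end{proof}

\begin{lemma}\label{lem:dual}
If $J(u)<\infty$ and $u$ minimizes $J$ on $\{v\in E,\ \Phi v=\Phi u\}$, then $u$ has a certificate $\eta$ in the span of $\varphi_1,\dots,\varphi_m$. Every level set $F$ of $u$ is a shape, and $\eta$ or $-\eta$ is a certificate for $\one_F$.
\end{lemma}

\begin{proof}
The function $j(y)=\inf\{J(v),\ \Phi v=y\}$ is a finite seminorm on the subspace $\Phi(\{J<\infty\})$ of $\R^m$, and $j(\Phi u)=J(u)$. So there is $c\in\R^m$ with $c\cdot y\le j(y)$ on this subspace and equality at $\Phi u$. We take $\eta=\sum_ic_i\varphi_i$.

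For $t,\varepsilon>0$, let $w=\min((u-t)_+,\varepsilon)$. By \eqref{eq:coarea}, $J(u)=J(w)+J(u-w)$, which forces $\int\eta w=J(w)$. As $\varepsilon\to0$, the function $w/\varepsilon$ tends to $\one_{\{u>t\}}$ in $E$. Lower semicontinuity gives $P(\{u>t\})\le\int_{\{u>t\}}\eta$, and hence equality. For negative levels, we apply this to $-u$ and $-\eta$.
\end{proof}

\begin{lemma}\label{lem:face}
Let $u\in E\setminus\{0\}$, with $J(u)<\infty$, satisfy (a) and (b). Let $S=\supp(Du)$, and let $V$ be the span of the indicator functions of the bounded components of $\R^d\setminus S$. For $w\in V$, the map $\varepsilon\mapsto J(u+\varepsilon w)$ is finite and affine near $0$. If $\dim V<\infty$, then every $v\in E$ with $\supp(Dv)\subset S$ belongs to $V$.
\end{lemma}

\begin{proof}
The level sets $F_i$ of $u$ are regular and finite in number. By the coarea formula, $Du=\sum_i\pm c_i\nu_{F_i}\mu_{F_i}$ and $|Du|=\sum_ic_i\mu_{F_i}$, with $c_i>0$. So $S=\bigcup_i\Gamma_{F_i}$ is compact, and $|Du|$ is comparable to the restriction of $\Hn$ to $S$.

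Let $U$ be a bounded component of $\R^d\setminus S$. Since $\partial U\subset S$, the set $U$ has finite perimeter \cite[Proposition 3.62]{AFP} and $\partial^*U\subset S$. The normals of two sets of finite perimeter agree up to sign $\Hn$-almost everywhere on the intersection of their reduced boundaries. It follows that every $w\in V$ satisfies $Dw=h\,Du$ for some bounded real function $h$. Then $J(u+\varepsilon w)=\int(1+\varepsilon h)\,d|Du|$ for small $\varepsilon$.

Finally, $S$ is Lebesgue negligible. A function $v\in E$ with $\supp(Dv)\subset S$ is constant on each component of $\R^d\setminus S$ and vanishes on the unbounded one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
The case $u=0$ is trivial, so let $u\ne0$.

Assume that $u$ is identifiable. Lemma \ref{lem:dual} and Theorem \ref{thm:shape} give (b). Let $V$ be any vector space of directions $w$ such that $\varepsilon\mapsto J(u+\varepsilon w)$ is affine near $0$. Then $\dim V\le m$. Otherwise $V$ would contain some $w\ne0$ with $\Phi w=0$, and one of the functions $u\pm\varepsilon w$ would contradict identifiability. By \eqref{eq:coarea}, this bound applies to the space of the functions $g\circ u$ with $g$ Lipschitz and $g(0)=0$. The essential range of $u$ thus has at most $m$ nonzero points, which gives (a). The bound then applies to the space of Lemma \ref{lem:face}, which gives (c).

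Conversely, assume (a), (b) and (c). By Lemma \ref{lem:regular} and Proposition \ref{prop:sufficient}, we may apply Proposition \ref{prop:certificate}. Let $\varphi_1=\eta$ be the resulting certificate. The space $V$ of Lemma \ref{lem:face} contains $u$ and has dimension $k\le m$. The linear form defined by $\varphi_1$ is nonzero on $V$, since $\int\eta u=J(u)>0$. We complete it into a basis of the dual of $V$ with indicator functions $\varphi_2,\dots,\varphi_k$ of bounded components, and we set $\varphi_i=0$ for $i>k$. If $\Phi v=\Phi u$ and $J(v)\le J(u)$, then
\[
 J(v)\le J(u)=\int\eta u=\int\eta v\le J(v).
\]
Hence $\supp(Dv)\subset\supp(Du)$ and $v\in V$. As $\Phi$ is injective on $V$, we get $v=u$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:atoms}]
An exposed point is extreme, so it has the form $\pm\one_F/P(F)$ with $F$ simple. A multiple of the exposing form is a certificate for $\one_F$, and Theorem \ref{thm:shape} gives $\W_d(F)<\infty$.

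Conversely, let $F$ be simple with $\W_d(F)<\infty$, and let $u=\pm\one_F/P(F)$. Suppose that the space $V$ of Lemma \ref{lem:face} has dimension at least $2$. The derivative of $J$ at $u$ is a linear form on $V$, so some $w\in V\setminus\{0\}$ satisfies $J(u\pm\varepsilon w)=1$ for small $\varepsilon$. This is impossible since $u$ is extreme. Hence $V=\R u$. Let $\eta$ be given by Proposition \ref{prop:certificate}. Its maximum on $C$ is $1$, and a maximizer $v$ satisfies $\int\eta v=J(v)=1$. Then $v\in V$, so $v=u$.

A solution $u^\star$ of \eqref{eq:main} minimizes $J$ on $\{\Phi v=\Phi u^\star\}$. Lemma \ref{lem:dual} and Theorem \ref{thm:shape} show that its level sets have finite energy. With the certificate $\eta$ of that lemma, $\sum_k\alpha_k\int\eta\psi_k=\sum_k\alpha_k$ and $\int\eta\psi_k\le1$. So $\eta$ is a certificate for every $\psi_k$, which is exposed by Theorem \ref{thm:shape} and the first part.
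\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:massari}]
Let $\gamma=(p-d)/(p+1)$. For $x\in\Gamma$ and dyadic $r\le1$, inequality \eqref{eq:doubling} gives
\[
 r^n\,e(x,r/2)^q\lesssim\int_{B(x,r/2)}e(y,r)^q\,d\mu(y)\le r^{p-1}\,\Sigma_p(F).
\]
By Proposition \ref{prop:necessary}, $e(x,r)\lesssim r^\gamma$ for all $r\in\D$. Then \eqref{eq:telescope} shows that $\nu$ has a representative in $C^{0,\gamma}(\Gamma)$. A set of finite perimeter whose normal is continuous on $\Gamma$ has a $C^1$ boundary \cite[Theorem 4.11]{Giusti}, which is here of class $C^{1,\gamma}$.
\end{proof}

\end{document}
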